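\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\df}[1]{[\![#1]\!]}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}

\title{Classification with Sample-wise and Entry-wise Heavy Tails\\ in High Dimensions: a Rigorous Cavity Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact high-dimensional asymptotics of empirical risk minimisation on two clouds of points that are heavy-tailed in two different ways. Each point carries Gaussian noise with a random variance of arbitrary law, as in the superstatistical model of Adomaityte, Sicuro and Vivo. It also carries noise with i.i.d.\ symmetric entries, of which we assume only that their normalised sum converges in law. Stable, Student and sparse entries are included, and neither noise needs to have any moment. For smooth strictly convex losses, such as the logistic and the quadratic loss, and for smooth, separable, strongly convex penalties, we prove that the bias, the training loss and the laws of the weights and of the training and test scores converge. The limit is described by a fixed-point equation for random monotone functions, coupled to scalar state evolution equations. We show that this system has a solution and that all its solutions give the same predictions. It reduces to scalar superstatistical equations when the entries are attracted to a Gaussian law. In every other case, already for the ridge classifier, no superstatistical model gives the same limit.
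\end{abstract}

\section{Introduction}

Linear classifiers trained by convex empirical risk minimisation (ERM) can be analysed exactly when the number of samples $n$ and the dimension $d$ are large and comparable. For Gaussian clouds the answer is a small system of scalar equations \cite{Mignacco,Loureiro}. Adomaityte, Sicuro and Vivo \cite[Result~2.1]{ASV} used the replica method to extend these equations to \emph{superstatistical} clouds, in which each point is Gaussian with its own random variance $\Delta$. This allows power-law tails and infinite covariance. In that model, however, one number inflates all the coordinates of a sample at once, so it does not describe data in which a few isolated entries are extreme.

This paper adds such entries to the model and replaces the replica computation by a proof. An extreme entry ties one weight to one sample with a strength that does not vanish as $d\to\infty$. That weight then feels the whole nonlinear response of the loss, and random functions have to be added to the scalar order parameters.

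\paragraph{Motivation and related works}
Gaussian universality theorems \cite{MS,HS,Dandi} cover features with finite variance whose relevant projections are asymptotically normal. Non-Gaussian limits were obtained by Mai and Liao \cite{ML} for factor mixtures with bounded fourth moments, and by Yaakoubi et al.\ \cite{YLTL}, in part heuristically, for concentrated data. Zhang et al.\ \cite{ZLTL} proved such a limit under a Poincar\'e inequality, with non-smooth and non-separable penalties. For elliptical features, El Karoui \cite{EK} treated ridge-regularised regression rigorously under moment conditions, and \cite{ASV,ADLS} gave replica formulas without them. In none of these settings does a single entry have a macroscopic effect on a weight.

For independent entries with infinite variance, the spectral theory behind the quadratic loss is well developed \cite{BAG,BDG,BCC}, and Jung \cite{Jung} extended it to infinitely divisible classes. A diluted model with quadratic energy is solved in \cite{BCS}. The closest work for nonlinear losses is that of Takanami, Takahashi and Kabashima \cite{TTK}, on linear regression with i.i.d.\ stable features. Using the replica method, they introduced a functional order parameter and predicted that the limit depends only on the tail index and the tail constant. The idea of describing heavy-tailed ERM by a law on response functions should be credited to them. Their derivation is heuristic, and their model has no clusters, bias or superstatistical component.

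Our proof draws on several known ideas. It is a leave-one-out argument in samples and in features, as in \cite{EK}. A small random perturbation is used to decorrelate a convex system, in the spirit of \cite{BPS}. Two solutions are compared through a bivariate recursion \cite{AB} and the mass transport principle \cite{AL}. Finite clusters of large entries play a role like the one they have in the self-adjointness argument of \cite{BCC}. Our treatment of the Gaussian terms reflects the Hilbert-space convexity used in \cite{BK}.

\paragraph{Our contributions}
Except in Corollary~\ref{cor:nonsmooth}, the loss is smooth and strictly convex and the penalty is smooth, separable and strongly convex. This class of risks is narrower than the one for which the replica formulas of \cite{ASV} are stated, but it contains the ridge-regularised quadratic and logistic risks studied there.
\begin{itemize}
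\item We prove exact asymptotics for ERM when superstatistical noise with an arbitrary variance law is combined with i.i.d.\ symmetric entry-wise noise from any infinitely divisible class (Theorem~\ref{th:main}). Existence of a solution of the limiting equations, and uniqueness of their predictions, are part of the theorem. They hold for every ratio $n/d$ and every positive regularisation strength.
\item We obtain the limiting training loss and, under a mild non-degeneracy condition, the training and test errors (Theorem~\ref{th:errors}). For power-law entries this proves, in classification, the tail universality that \cite{TTK} predicted in regression.
\item As a special case we prove the equations of \cite{ASV}, with a modified equation for the bias and no moment condition on $\Delta$. Within our family of noises we determine exactly when they remain valid (Corollary~\ref{cor:iff}).
\end{itemize}

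\section{Main result}

\paragraph{Dataset construction}
The dataset consists of $n$ pairs $(x^\nu,y^\nu)\in\R^d\times\{-1,1\}$ with
\begin{equation}\label{eq:data}
x^\nu=\mu_{y^\nu}+\sqrt{\Delta_\nu}\,z^\nu+\sqrt d\,\eta^\nu,\qquad \mu_\pm=\frac1{\sqrt d}(\theta_{j,\pm})_{j\le d},\qquad z^\nu\sim\mathcal N(0,I_d).
\end{equation}
\begin{itemize}
\item[(A1)] $n/d\to\alpha\in(0,\infty)$. The pairs $(y^\nu,\Delta_\nu)$ are i.i.d.\ copies of a fixed $(y,\Delta)\in\{-1,1\}\times[0,\infty)$ with $\rho_\pm=\Pp(y=\pm1)>0$. The pairs $\theta_j=(\theta_{j,+},\theta_{j,-})$ are i.i.d.\ copies of a fixed square-integrable $\theta\in\R^2$. All the $(y^\nu,\Delta_\nu)$, $\theta_j$, $z^\nu$, $\eta^\nu$ are independent.
\item[(A2)] The entries $\eta^\nu_j$ are i.i.d.\ and symmetric, with a law that may depend on $d$, and $\eta^1_1+\dots+\eta^1_d$ converges in law.
\end{itemize}
Condition (A2) asks that the contribution of $\eta$ to the score of the weight vector $(1,\dots,1)$ has a limit. This limit is infinitely divisible, with characteristic function
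\[
t\mapsto\exp\Big(-\frac{\sigma^2t^2}{2}-\int(1-\cos ta)\,\Pi(\mathrm da)\Big).
\]
Here $\sigma\ge0$, and $\Pi$ is a symmetric measure on $\R\setminus\{0\}$ with $\int\min(1,a^2)\,\Pi(\mathrm da)<\infty$. We put
\[
s=\Delta+\sigma^2 .
\]
The model of \cite{ASV} corresponds to $\eta=0$ and $\Delta\sim\varrho$ independent of $y$.

\paragraph{Learning task}
The label of $x$ is predicted by the sign of $x\cdot w^\star/\sqrt d+b^\star$, where $(w^\star,b^\star)$ minimises
\begin{equation}\label{eq:risk}
\mathcal R(w,b)=\sum_{\nu=1}^n\ell_{y^\nu}\Big(\frac{x^\nu\cdot w}{\sqrt d}+b\Big)+\sum_{j=1}^dr(w_j).
\end{equation}
\begin{itemize}
\item[(A3)] There are $\lambda>0$ and $L\ge1$ such that $\ell_\pm$ and $r$ have $L$-Lipschitz derivatives and $r$ is $\lambda$-strongly convex. The losses $\ell_\pm$ are nonnegative and strictly convex, and $\ell_+(u)+\ell_-(u)\to\infty$ as $|u|\to\infty$.
\end{itemize}
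The minimiser exists and is unique as soon as both labels occur. We write $H^\star_\nu=x^\nu\cdot w^\star/\sqrt d+b^\star$ for the training scores.

\paragraph{State evolution equations}
Let $\kappa=\max(L,1/\lambda)$. Let $\mathcal M$ be the space of nondecreasing $\kappa$-Lipschitz functions $\R\to\R$, with locally uniform convergence. We call its elements \emph{messages}. Let $\mathcal P$ be the set of laws on $\mathcal M$ under which the value at $0$ is square integrable.

The order parameters are two laws $\pi,\hat\pi\in\mathcal P$, real numbers $b,m_\pm,\hat m_\pm$, and nonnegative numbers $q,v,\hat q,\hat v$. Given these, take independently $\theta$, $(y,\Delta)$, standard Gaussians $\xi$ and $\zeta$, a Poisson process $\{(a_k,\phi_k)\}$ of intensity $\Pi\otimes\pi$, and a Poisson process $\{(\hat a_k,\psi_k)\}$ of intensity $\alpha\Pi\otimes\hat\pi$. Define random functions $\phi$ and $\psi$ by
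\begin{gather}
r'(\phi(t))+\hat v\,\phi(t)=t+\hat m\cdot\theta+\sqrt{\hat q}\,\xi+\sum_k\hat a_k\,\psi_k\big(-\hat a_k\phi(t)\big),\label{eq:C}\\
\psi(t)=-\ell_y'(H(t)),\qquad H(t)=-t+m_y+b+\sqrt{qs}\,\zeta+vs\,\psi(t)+\sum_ka_k\,\phi_k\big(a_k\psi(t)\big).\label{eq:R}
\end{gather}
Each sum is the limit, as $\varepsilon\to0$, of the sum over the points with $|a_k|>\varepsilon$ or $|\hat a_k|>\varepsilon$. We check in Appendix~\ref{app:poisson} that $\phi,\psi\in\mathcal M$ are well defined. One should think of $\phi(t)$ as a weight to which a field $t$ is applied, and of $\psi(t)$ as the force exerted by a sample whose score is lowered by $t$.

Put $W=\phi(0)$, $F=\psi(0)$ and $H=H(0)$. The order parameters form a \emph{solution} if
\begin{equation}\label{eq:fix}
\begin{cases}
\Law(\phi)=\pi,\\ m_\pm=\E[\theta_\pm W],\\ q=\E[W^2],\\ \sqrt{\hat q}\,v=\E[\xi W],
\end{cases}\qquad
\begin{cases}
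\Law(\psi)=\hat\pi,\\ \hat m_\pm=\alpha\,\E[F\,\one_{y=\pm1}],\\ \hat q=\alpha\,\E[sF^2],\\ \sqrt q\,\hat v=-\alpha\,\E[\sqrt s\,\zeta F],
\end{cases}\qquad \E[F]=0 .
\end{equation}

\begin{theorem}\label{th:main}
Assume (A1)--(A3). The system \eqref{eq:C}--\eqref{eq:fix} has a solution. All solutions have the same $b$, the same law of $(\theta,W)$ and the same law of $(y,\Delta,H)$. In probability,
\[
b^\star\to b,\qquad \frac1d\sum_{j=1}^d\delta_{(\theta_j,w^\star_j)}\to\Law(\theta,W),\qquad \frac1n\sum_{\nu=1}^n\delta_{(y^\nu,\Delta_\nu,H^\star_\nu)}\to\Law(y,\Delta,H).
\]
The second convergence is in quadratic Wasserstein distance and the third is weak.
\end{theorem}

\begin{theorem}\label{th:errors}
Assume (A1)--(A3), and put
\begin{equation}\label{eq:Omega}
\Omega=m_y+b+\sqrt{qs}\,\zeta+\sum_ka_k\phi_k(0).
\end{equation}
In probability, the training loss $\frac1n\sum_\nu\ell_{y^\nu}(H^\star_\nu)$ converges to $\epsilon_\ell=\E[\ell_y(H)]$, and the law of the label and score of a fresh sample, given the centroids and the training set, converges weakly to $\Law(y,\Omega)$.

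Suppose moreover that $\ell_+$ and $\ell_-$ have no common minimiser, and that either $s>0$ almost surely or $\Pi$ has infinite mass. Then the training and test errors converge in probability to
\[
\epsilon_t=\Pp(yH<0),\qquad \epsilon_g=\Pp(y\Omega<0).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app}. If $\eta=0$ the Poisson sums disappear, $W$ and $H$ become the two proximal maps of \cite[Result~2.1]{ASV}, and \eqref{eq:fix} becomes the system given there, with one difference. The bias equation printed in \cite{ASV} is $b=\E[H-m_y]$, which amounts to $v\,\E[\Delta F]=0$ when the expectations exist. Stationarity in the bias gives instead $\E[F]=0$. For $v>0$ the two agree if $\Delta$ is a positive constant, and also for the quadratic loss if $\Delta>0$ is independent of $y$.

\paragraph{Quadratic loss with ridge regularisation}
For $\ell_y(u)=\frac12(y-u)^2$ and $r(w)=\frac\lambda2w^2$ there is a solution with affine messages, $\phi(t)=W+\chi t$ and $\psi(t)=F+\hat\chi t$ (Appendix~\ref{app:ridge}). Writing $\chi_k,\hat\chi_k$ for the slopes of $\phi_k,\psi_k$, equations \eqref{eq:C} and \eqref{eq:R} become
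\begin{equation}\label{eq:ridge}
\begin{aligned}
\chi&=\Big(\lambda+\hat v+\sum_k\hat a_k^2\hat\chi_k\Big)^{-1},& W&=\chi\Big(\hat m\cdot\theta+\sqrt{\hat q}\,\xi+\sum_k\hat a_k\psi_k(0)\Big),\\
\hat\chi&=\Big(1+vs+\sum_ka_k^2\chi_k\Big)^{-1},& F&=\hat\chi\,(y-\Omega).
\end{aligned}
\end{equation}
The extreme entries thus give each weight its own random effective ridge strength $1/\chi$.

\section{Application to specific noise distributions}

We take the entries of $\eta$ to be rescaled copies of a fixed symmetric variable $T$. The main example is a Student variable, that is, a Gaussian whose variance has an inverse-Gamma law. Then \eqref{eq:data} is a superstatistical model whose random covariance matrix is diagonal but not a multiple of the identity.

\subsection{Finite-variance entries}
If $\E T^2<\infty$ and the entries are $T/\sqrt d$, then $\Pi=0$ and $\sigma^2=\E T^2$. The equations are the scalar ones, with $\Delta$ replaced by $\Delta+\sigma^2$. With the appropriate normalisation the same holds in the whole Gaussian domain of attraction. An example with infinite variance is a Student variable with two degrees of freedom, divided by $\sqrt{d\log d}$.

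\subsection{Entries with tail index below two}
Let $\Pp(|T|>t)\sim ct^{-\gamma}$ with $c>0$ and $\gamma\in(0,2)$, and let the entries be $T/d^{1/\gamma}$. Then $\sigma=0$ and $\Pi(|a|>t)=ct^{-\gamma}$. Hence all the limits in Theorems~\ref{th:main} and~\ref{th:errors} depend on $T$ only through $(\gamma,c)$. Let $S$ be the stable limit in (A2). The Poisson sum in \eqref{eq:Omega} has the law of $(\E|W|^\gamma)^{1/\gamma}S$, so for losses with no common minimiser
\[
\epsilon_g=\Pp\Big(y\big(m_y+b+\sqrt{q\Delta}\,\zeta+(\E|W|^\gamma)^{1/\gamma}S\big)<0\Big).
\]
The sample-wise noise acts through the second moment of the weights, and the entry-wise noise through their moment of order $\gamma$.

\subsection{Non-smooth losses and penalties}
The following weaker statement covers the hinge loss and the elastic net.

\begin{corollary}\label{cor:nonsmooth}
Assume (A1) and (A2). Let $(\ell_\pm,r)$ be a uniform limit of triples satisfying (A3) with a common $\lambda$. Then the laws of $(\theta,W)$ associated with these triples converge in quadratic Wasserstein distance. For the risk built from $(\ell_\pm,r)$, the empirical law of $(\theta_j,w_j^\star)$ converges in probability to their limit.
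\end{corollary}

\section{Superstatistical universality}

When $\Pi=0$, Theorem~\ref{th:main} shows that the entry-wise noise can be absorbed into the law of $\Delta$, for every risk satisfying (A3). The ridge classifier shows that the condition $\Pi=0$ cannot be weakened.

\begin{corollary}\label{cor:iff}
Assume (A1) and (A2), with $\theta_+=-\theta_-\sim\mathcal N(0,1)$. Take the quadratic loss and a ridge penalty with $\lambda>0$. The limiting law of $(\theta,W)$ equals that of the ridge classifier in some model with $\eta=0$ if and only if $\Pi=0$.
\end{corollary}

\section{Conclusions and perspectives}

For risks satisfying (A3), we have computed the limit of ERM on two clouds with an arbitrary superstatistical component and symmetric entry-wise noise from any infinitely divisible class. The Gaussian part of the noise is summarised by scalars and the jump part by laws on monotone functions.

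Our proof gives no rate of convergence. It does not cover non-separable penalties or the limit $\lambda\to0$, and so it says nothing about the separability threshold. We proved uniqueness of the predictions, not of the laws $\pi,\hat\pi$ themselves. Asymmetric entries, and an unbounded factor $\sqrt\Delta$ multiplying the entry-wise noise as well, would need further ideas.

\begin{thebibliography}{99}\small
\bibitem{ADLS} U. Adomaityte, L. Defilippis, B. Loureiro, G. Sicuro. High-dimensional robust regression under heavy-tailed data: asymptotics and universality. \emph{J. Stat. Mech.}, 114002, 2024.
\bibitem{ASV} U. Adomaityte, G. Sicuro, P. Vivo. Classification of heavy-tailed features in high dimensions: a superstatistical approach. \emph{NeurIPS}, 2023. arXiv:2304.02912.
\bibitem{AB} D. Aldous, A. Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Ann. Appl. Probab.} 15, 2005.
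\bibitem{AL} D. Aldous, R. Lyons. Processes on unimodular random networks. \emph{Electron. J. Probab.} 12, 2007.
\bibitem{BPS} J. Barbier, D. Panchenko, M. S\'aenz. Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. \emph{Inf. Inference} 11, 2022.
\bibitem{BDG} S. Belinschi, A. Dembo, A. Guionnet. Spectral measure of heavy tailed band and covariance random matrices. \emph{Comm. Math. Phys.} 289, 2009.
\bibitem{BK} P. C. Bellec, T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
\bibitem{BZ} P. C. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 2021.
\bibitem{BAG} G. Ben Arous, A. Guionnet. The spectrum of heavy tailed random matrices. \emph{Comm. Math. Phys.} 278, 2008.
\bibitem{BCS} R. Biswas, W.-K. Chen, A. Sen. Free energy of a diluted spin glass model with quadratic Hamiltonian. \emph{Ann. Probab.} 51, 2023.
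\bibitem{BCC} C. Bordenave, P. Caputo, D. Chafa\"i. Spectrum of large random reversible Markov chains: heavy-tailed weights on the complete graph. \emph{Ann. Probab.} 39, 2011.
\bibitem{Dandi} Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro, L. Zdeborov\'a. Universality laws for Gaussian mixtures in generalized linear models. \emph{NeurIPS}, 2023.
\bibitem{EK} N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields} 170, 2018.
\bibitem{HS} Q. Han, Y. Shen. Universality of regularized regression estimators in high dimensions. \emph{Ann. Statist.} 51, 2023.
\bibitem{Jung} P. Jung. L\'evy--Khintchine random matrices and the Poisson weighted infinite skeleton tree. \emph{Trans. Amer. Math. Soc.} 370, 2018.
\bibitem{Kal} O. Kallenberg. \emph{Foundations of Modern Probability}, 2nd ed. Springer, 2002.
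\bibitem{LP} G. Last, M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Loureiro} B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, L. Zdeborov\'a. Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. \emph{NeurIPS}, 2021.
\bibitem{ML} X. Mai, Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609.
\bibitem{Mignacco} F. Mignacco, F. Krzakala, Y. M. Lu, P. Urbani, L. Zdeborov\'a. The role of regularization in classification of high-dimensional noisy Gaussian mixture. \emph{ICML}, 2020.
\bibitem{MS} A. Montanari, B. Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022.
\bibitem{Sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
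\bibitem{TTK} K. Takanami, T. Takahashi, Y. Kabashima. Asymptotic analysis of empirical risk minimization on entry-wise i.i.d.\ heavy-tailed data. arXiv:2610.07637.
\bibitem{YLTL} C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.
\bibitem{ZLTL} T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.
\end{thebibliography}

\appendix
\section{Derivation of the fixed-point equations}\label{app}

We perturb the risk by Gaussian fields of size $\delta$ and show, by removing one sample or one feature, that every subsequential limit satisfies a relaxed form of \eqref{eq:C}--\eqref{eq:fix}. The relaxation allows for second moments carried by a vanishing fraction of the coordinates. An energy balance for the limiting equations then rules out this possibility, and it also gives uniqueness. We begin with the limiting equations.

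Constants $C$ do not depend on $d$ or $\delta$. The symbols $O_P$ and $o_P$, and the phrase ``with high probability'', refer to $d\to\infty$.

\subsection{Poisson sums}\label{app:poisson}

Let $\eta$ denote one entry. By the classical criterion for i.i.d.\ triangular arrays \cite[Chapter~15]{Kal}, (A2) implies the following whenever $\Pi(|a|=\varepsilon)=0$:
\[
d\,\Pp(\eta\in\cdot)\to\Pi\ \text{ weakly on }\{|a|>\varepsilon\},\qquad d\,\E[\eta^2;|\eta|\le\varepsilon]\to\sigma^2+\iota_\varepsilon,\qquad \iota_\varepsilon:=\int_{|a|\le\varepsilon}a^2\,\Pi(\mathrm da).
\]
In particular, a row or a column of $(\eta^\nu_j)$ has norm $O_P(1)$.

Choose $\varepsilon_d\to0$, with $\varepsilon_d\ge d^{-1/4}$, so slowly that $d\,\E[\eta^2;|\eta|\le\varepsilon_d]\to\sigma^2$. Put $\eta^{(1)}=\eta\one_{|\eta|>\varepsilon_d}$. Let $\eta^{(0)}=\eta$ if $|\eta|\le\varepsilon_d$, and otherwise draw $\eta^{(0)}$ afresh from the law of $\eta$ conditioned on $|\eta|\le\varepsilon_d$. Then $\eta^{(0)}$ and $\eta^{(1)}$ are independent and symmetric, and
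\begin{equation}\label{eq:split}
\begin{gathered}
|\eta^{(0)}|\le\varepsilon_d,\qquad d\,\E(\eta^{(0)})^2\to\sigma^2,\qquad d\,\E(\eta-\eta^{(0)}-\eta^{(1)})^2\to0,\\
\lim_{\varepsilon\to0}\limsup_{d\to\infty}d\,\E[(\eta^{(1)})^2;|\eta^{(1)}|\le\varepsilon]=0 .
\end{gathered}
\end{equation}
We use the same notation for vectors of independent entries.

For $\pi\in\mathcal P$ let $S_\pi(\tau)=\sum_ka_k\phi_k(a_k\tau)$. By symmetry of $\Pi$ and the Lipschitz bound,
\begin{equation}\label{eq:small}
\E\Big(\sum_{|a_k|\le\varepsilon}a_k\phi_k(0)\Big)^2=\iota_\varepsilon\int\phi(0)^2\,\mathrm d\pi,\qquad |a_k\phi_k(a_k\tau)-a_k\phi_k(0)|\le\kappa a_k^2|\tau| .
\end{equation}
So $S_\pi(0)$ converges by the martingale convergence theorem, and $S_\pi$ is nondecreasing with Lipschitz constant at most $\kappa\sum_ka_k^2<\infty$.

Solving \eqref{eq:C} therefore means inverting a continuous function of $\phi(t)$ whose difference quotients are at least $\lambda$. Solving \eqref{eq:R} means inverting a continuous function of $H(t)$ whose difference quotients are at least $1$. Hence $\phi,\psi\in\mathcal M$ exist, are unique and are strictly increasing. Together with $H$, they depend continuously on the scalars and on the Poisson sums.

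\begin{lemma}\label{lem:levy}
Let $\pi_d\to\pi$ weakly, with $\sup_d\int\phi(0)^2\mathrm d\pi_d<\infty$. Then $S_{\pi_d}\to S_\pi$ in law, for locally uniform convergence. If $\pi_d$ is the empirical law of $\phi_1,\dots,\phi_N$ with $N/d\to1$, then also $\sum_i\eta_i^{(1)}\phi_i(\eta_i^{(1)}\,\cdot\,)\to S_\pi$ in law. The same holds with $\alpha\Pi$ in place of $\Pi$ and $N/d\to\alpha$, and for pairs of messages.
\end{lemma}
\begin{proof}
The terms with coefficient larger than $\varepsilon$ in modulus come from finite point processes that converge in law. By \eqref{eq:split} and the two estimates in \eqref{eq:small}, the sum of the other terms tends to zero in probability on compact sets, as $d\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Energy balance and uniqueness}

For $\delta\ge0$, a \emph{$\delta$-relaxed solution} consists of order parameters, a number $Q\ge q$ and two symmetric square-integrable variables $X,\hat X$, such that \eqref{eq:C}--\eqref{eq:fix} hold with the following changes. On the right-hand sides of \eqref{eq:C} and \eqref{eq:R}, the field $t$ is replaced by $t+\hat Y$ and $t+Y$ respectively, where
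\[
\hat Y=\delta g+\hat X,\qquad Y=\delta\hat g+\sqrt{(Q-q)\Delta}\,\tilde\zeta+X .
\]
Here $g,\hat g,\tilde\zeta$ are standard Gaussians, and the new variables are independent of each other and of the old ones. In \eqref{eq:fix}, the equations for $q$, $\hat q$ and $\E[F]$ are replaced by
\[
q\ge\E[W^2],\qquad\hat q\ge\alpha\E[sF^2],\qquad\alpha\E[F]=\delta b .
\]

Write $F_k=\psi_k(-\hat a_kW)$ and $W_k=\phi_k(a_kF)$. At $t=0$ the two recursions read
\begin{equation}\label{eq:GZ}
\begin{aligned}
G&:=\sum_k\hat a_kF_k=r'(W)+\hat vW-\hat m\cdot\theta-\sqrt{\hat q}\,\xi-\hat Y,\\
Z&:=\sum_ka_kW_k=H-m_y-b-\sqrt{qs}\,\zeta-vsF+Y .
\end{aligned}
\end{equation}

We compare two solutions, the second one primed, as follows. Take a coupling of $\pi,\pi'$ and a coupling of $\hat\pi,\hat\pi'$. Run both recursions with the same $\theta,\xi,y,\Delta,\zeta,a_k,\hat a_k$, drawing the pairs of incoming messages from these couplings. The output is a new pair of couplings. The set of such pairs is convex and weakly compact, and the map is continuous by Lemma~\ref{lem:levy}. By the Schauder--Tychonoff theorem it has a fixed point, which we use from now on.

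\begin{lemma}\label{lem:transport}
Consider either one $0$-relaxed solution, with the convention $\df U=U$, or two solutions coupled as above, with $\df U=U-U'$. Then
\[
\E\,\df W\df G=\alpha\,\E\,\df F\df Z ,
\]
and both integrands are integrable.
\end{lemma}
\begin{proof}
By \eqref{eq:GZ}, $G\in L^2$, so $\df W\df G$ is integrable. The positive part of $\df F\df Z$ is integrable too. Indeed $F,\sqrt sF\in L^2$, while convexity gives $FH\le\ell_y(0)$ in the first case and $\df F\df H\le0$ in the second.

Fix $M$ so large that $\bar\Pi=\Pi(|a|>M)$ satisfies $\alpha\bar\Pi^2<1$. Superscripts on $G$ and $Z$ will restrict the sums according to the modulus of the coefficient.

\emph{Small coefficients.} For $\phi,\psi\in\mathcal M$ and $a\in\R$, the system
\begin{equation}\label{eq:edge}
W_a=\phi(aF_a),\qquad F_a=\psi(-aW_a)
\end{equation}
has exactly one solution, because $\tau\mapsto\psi(-a\phi(a\tau))$ is continuous and nonincreasing. The fixed point of a nonincreasing map lies between $0$ and the value of the map at $0$. Hence
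\[
|F_a|\le|\psi(0)|+\kappa|a||\phi(0)|,\qquad |W_a|\le|\phi(0)|+\kappa|a||\psi(0)| .
\]
Take $\phi$ and $\psi$ (or the coupled pairs) independent, with their fixed-point laws. Then $W_a$ and $F_a$ are bounded in $L^2$ for $|a|\le M$.

If a point $(a,\psi)$ is added to the Poisson process in \eqref{eq:C}, it acts as a field $t=a\psi(-aW)$. So the new $W$, together with the value $F_k$ at the added point, solves \eqref{eq:edge}. Likewise, if $(a,\phi)$ is added to the process in \eqref{eq:R}, the new pair $(W_k,F)$ solves \eqref{eq:edge}. The Mecke formula \cite[Theorem~4.1]{LP} thus gives, for nonnegative or integrable $\varphi$,
\begin{equation}\label{eq:mecke}
\E\sum_k\varphi(\hat a_k,W,F_k)=\alpha\int\E\,\varphi(a,W_a,F_a)\,\Pi(\mathrm da)=\alpha\,\E\sum_k\varphi(a_k,W_k,F).
\end{equation}
The same holds when $\varphi$ also depends on the primed values. This proves the claimed identity for the parts of $G$ and $Z$ with coefficients of modulus in $(\varepsilon,M]$.

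Next, \eqref{eq:mecke} gives $\E[W^2\sum_{|\hat a_k|\le\varepsilon}\hat a_k^2]\le C\iota_\varepsilon$ for $\varepsilon\le M$, and the same for $W'$. With \eqref{eq:small} and the Cauchy--Schwarz inequality,
\[
\E\,|\df W\df{G^{\le\varepsilon}}|\le C(\sqrt{\iota_\varepsilon}+\iota_\varepsilon).
\]
The same bound holds for $\df F\df{Z^{\le\varepsilon}}$. Letting $\varepsilon\to0$ we get $\E\df W\df{G^{\le M}}=\alpha\E\df F\df{Z^{\le M}}$, with integrable integrands.

\emph{Large coefficients.} The individual terms are no longer known to be integrable, so we group them into finite clusters. Build a Galton--Watson tree $\mathcal T$ with two types of vertices. A weight vertex has Poisson$(\alpha\bar\Pi)$ sample children, and a sample vertex has Poisson$(\bar\Pi)$ weight children. The root $o$ is a weight vertex with probability $1/(1+\alpha)$ and a sample vertex otherwise. Edges carry independent coefficients drawn from $\Pi$ restricted to $\{|a|>M\}$ and normalised. Each vertex carries an independent copy of the other inputs of its recursion, including the Poisson points, with their messages, whose coefficients have modulus at most $M$.

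By the choice of $M$ the tree is almost surely finite. So \eqref{eq:C} and \eqref{eq:R} define a message in each direction along each edge, computed from all the other edges at the sending vertex. The messages arriving at the root have the fixed-point laws. To see this, cut the tree at depth $N$ and feed in independent messages with those laws. The laws are preserved at each step towards the root, and with probability tending to one as $N\to\infty$ the cut changes nothing.

Each vertex gets a value, $W$ or $F$, from all its incoming messages. Consider an edge with coefficient $a$. As above, the pair $(W,F_k)$ computed at its weight end and the pair $(W_k,F)$ computed at its sample end both solve \eqref{eq:edge} for the two messages on that edge. Hence the two pairs coincide.

Put $\mathcal D_x=\df W\df{G^{>M}}$ at a weight vertex $x$, and $\mathcal D_x=-\df F\df{Z^{>M}}$ at a sample vertex. Each edge contributes opposite amounts to its two ends, so $\sum_{x\in\mathcal T}\mathcal D_x=0$.

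The marked tree is the local weak limit of a bipartite Erd\H os--R\'enyi graph with independent marks. It therefore satisfies the mass transport principle \cite{AL}: $\E\sum_x\varphi(o,x)=\E\sum_x\varphi(x,o)$ for every nonnegative isomorphism-invariant function $\varphi$ of the tree and two of its vertices. Taking $\varphi(x,x')=\mathcal D_x^\pm/|\mathcal T|$ gives
\[
\E\,\mathcal D_o^+=\E\frac1{|\mathcal T|}\sum_x\mathcal D_x^+=\E\frac1{|\mathcal T|}\sum_x\mathcal D_x^-=\E\,\mathcal D_o^- .
\]
The right-hand side is finite, by the first paragraph and the integrability of the small-coefficient parts. So $\mathcal D_o$ is integrable with mean zero, which is the identity for large coefficients.
\end{proof}

\begin{proposition}\label{prop:unique}
All solutions have the same $b$, the same $\Law(\theta,W)$ and the same $\Law(y,\Delta,H)$.
\end{proposition}
\begin{proof}
For two coupled solutions, \eqref{eq:GZ} with $Y=\hat Y=0$ and \eqref{eq:fix} give
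\begin{align*}
\E\df W\df G&=\E\df W\df{r'(W)}+\E\df W\df{\hat vW}-\df{\hat m}\cdot\df m-\df{\sqrt{\hat q}}\df{\sqrt{\hat q}\,v},\\
\alpha\E\df F\df Z&=\alpha\E\df F\df H-\df{\hat m}\cdot\df m+\df{\sqrt q}\df{\sqrt q\,\hat v}-\alpha\E\,s\df F\df{vF}.
\end{align*}
By Lemma~\ref{lem:transport} the difference vanishes, that is,
\[
\E\df W\df{r'(W)}+\alpha\E\df H\df{\ell_y'(H)}+(\hat v+\hat v')\big(\sqrt{qq'}-\E[WW']\big)+(v+v')\big(\sqrt{\hat q\hat q'}-\alpha\E[sFF']\big)=0 .
\]
The first two terms are nonnegative by convexity, and the last two by Cauchy--Schwarz. By strict convexity $W=W'$ and $H=H'$ almost surely, and so $F=F'$.

It follows that $m,\hat m,q,\hat q$ agree, and that $\sqrt{\hat q}\,\df v=0$. Since $\hat q=0$ forces $sF=0$, we have $\df{vsF}=0$ in all cases. Applying \eqref{eq:mecke} to the indicator of $\df W\ne0$ shows that $\df{W_k}=0$ for all $k$, so $\df Z=0$. The second line of \eqref{eq:GZ} now gives $b=b'$.
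\end{proof}

The relaxed solutions obtained below come with a number $e$, the limit of the total loss divided by $d$, such that
\begin{equation}\label{eq:energy}
e\ge\alpha\E\,\ell_y(H),\qquad \E\Big[Wr'(W)-\frac\lambda2W^2\Big]+\alpha\E\big[H\ell'_y(H)-\ell_y(H)\big]+\frac\lambda2Q+e\le C\delta .
\end{equation}
By convexity, both expressions in square brackets are bounded below by constants.

\begin{proposition}\label{prop:defect}
A $0$-relaxed solution that satisfies \eqref{eq:energy} with $\delta=0$ is a solution. Moreover $Q=\E[W^2]$ and $e=\alpha\E\,\ell_y(H)$.
\end{proposition}
\begin{proof}
Inserting \eqref{eq:GZ} into the first case of Lemma~\ref{lem:transport} gives
\[
\E[Wr'(W)]+\alpha\E[H\ell_y'(H)]=\hat v\big(q-\E W^2\big)+v\big(\hat q-\alpha\E[sF^2]\big)+\E[\hat YW]+\alpha\E[YF].
\]
By \eqref{eq:energy}, the sum of the four terms on the right, of $\frac\lambda2(Q-\E W^2)$ and of $e-\alpha\E\ell_y(H)$ is at most zero.

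Given the other inputs, $\hat Y$ is symmetric and $W$ is a strictly increasing function of it. So $\E[\hat YW]\ge0$, with equality only if $\hat Y=0$. The same holds for $\E[YF]$. All six terms are thus nonnegative, and they all vanish. This gives $Y=\hat Y=0$, $Q=q=\E W^2$ and $e=\alpha\E\ell_y(H)$.

If $\hat q>0$, the same monotonicity gives $\sqrt{\hat q}\,v=\E[\xi W]>0$, so $\hat q=\alpha\E[sF^2]$. If $\hat q=0$, this equality is automatic.
\end{proof}

\subsection{The perturbed problem}

Let $A$ be the $n\times d$ matrix with entries
\[
A_{\nu j}=x^\nu_j/\sqrt d=\theta_{j,y^\nu}/d+A^\circ_{\nu j},\qquad A^\circ_{\nu j}=\sqrt{\Delta_\nu/d}\;z_j^\nu+\eta_j^\nu .
\]
The first part has Hilbert--Schmidt norm $O_P(1)$. For $\delta\in(0,1]$ and fields $p=(h,u)\in\R^d\times\R^n$ and $h_0\in\R$, let $(w,b)$ minimise
\[
\mathcal R_\delta(w,b)=\sum_\nu\ell_{y^\nu}(H_\nu)+\sum_j\big(r(w_j)-h_jw_j\big)+\frac{\delta d}2b^2-h_0b,\qquad H_\nu=(Aw)_\nu+b-u_\nu .
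\]
Put $f_\nu=-\ell_{y^\nu}'(H_\nu)$ and $\Phi=(w,f)$. Unless stated otherwise, $h_0=0$ and $p=\delta(g,\hat g)$, where $(g,\hat g)$ is a standard Gaussian vector independent of the data. We write $\Phi(p)$ to show the dependence on $p$. The estimates in this subsection also hold when one row or one column of $A$ is removed, the normalisations being kept.

The optimality conditions are
\begin{equation}\label{eq:kkt}
r'(w)-h=A^\top f,\qquad \delta d\,b=h_0+\sum_\nu f_\nu .
\end{equation}
Let $\df{\cdot}$ now denote the difference between two choices of fields. Multiply the difference of the first conditions by $\df w$ and use (A3). This gives
\begin{equation}\label{eq:mono}
\kappa^{-1}\|\df\Phi\|^2+\delta d\,\df b^2\le\df\Phi\cdot\df p+\df b\df{h_0}.
\end{equation}
Thus $p\mapsto\Phi(p)$ is monotone and $\kappa$-Lipschitz, whatever $A$ is. For fixed $\delta$, a change of order one in $h_0$ moves $\Phi$ by $O(d^{-1/2})$, and a change of norm of order one in $(p,h_0)$ moves $b$ by $O(d^{-1/2})$.

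For $h_0=0$, comparison with $(w,b)=(0,0)$ and the inequality $(\ell_\pm')^2\le2L\ell_\pm$ give
\begin{equation}\label{eq:bound}
\|\Phi(p)\|^2+\sum_\nu\ell_{y^\nu}(H_\nu)\le C(d+\|p\|^2).
\end{equation}
This also holds for the unperturbed problem, which corresponds to $\delta=0$.

\begin{lemma}\label{lem:scores}
For every $\varepsilon>0$ there is a random set $I$ of rows, with $|I|\ge(1-\varepsilon)n$ with high probability, such that $\sup_{\|w\|\le\sqrt d}\frac1d\sum_{\nu\in I}|(Aw)_\nu|=O_P(1)$.
\end{lemma}
\begin{proof}
Let $I$ consist of the rows with $\Delta_\nu\le K$ and $\max_j|\eta^\nu_j|\le K$, for a large $K$. The vectors $\tilde A_\nu=\one_{\nu\in I}A^\circ_{\nu\cdot}$ are i.i.d.\ and symmetric, with uncorrelated coordinates of variance at most $C/d$. By symmetrisation and the contraction principle \cite[Lemma~6.3 and Theorem~4.12]{LT},
\[
\E\sup_{\|w\|\le\sqrt d}\sum_\nu|\tilde A_\nu\cdot w|\le Cn+4\sqrt d\;\E\Big\|\sum_\nu\tilde A_\nu\Big\|\le Cd .
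\]
The centroids contribute $O_P(d)$.
\end{proof}

\begin{lemma}\label{lem:remove}
The bias $b$ is $O_P(1)$ uniformly in $\delta$. As $d\to\infty$ and then $\delta\to0$, the following tend to zero in probability:
\[
\frac{\|w-w^\star\|^2}d,\quad \frac1d\sum_\nu\min(1,|H_\nu-H_\nu^\star|),\quad b-b^\star,\quad\frac1d\sum_\nu\big(\ell_{y^\nu}(H_\nu)-\ell_{y^\nu}(H^\star_\nu)\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:bound} and Lemma~\ref{lem:scores}, there is $M=O_P(1)$, uniformly in $\delta\in[0,1]$, such that each class contains a sample with $|(Aw)_\nu|$, $|u_\nu|$ and $\ell_{y^\nu}(H_\nu)$ at most $M$. So $b$ is within $2M$ of both sets $\{\ell_\pm\le M\}$. By (A3), one of these sets is bounded above and one is bounded below. Hence $b$ and $b^\star$ are tight, and by Lemma~\ref{lem:scores} so is the empirical law of the $H_\nu^\star$.

Evaluate each of $\mathcal R$ and $\mathcal R_\delta$ at the minimiser of the other, using \eqref{eq:bound} and $\ell(H\pm u)\le\ell(H)+|\ell'(H)u|+Lu^2/2$. This shows that the two minima differ by $\delta d\,O_P(1)$, and that $\mathcal R(w,b)-\mathcal R(w^\star,b^\star)=\delta d\,O_P(1)$, uniformly in $\delta$.

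Since $(w^\star,b^\star)$ is stationary, the last difference is the sum of the Bregman divergences of $r$ between $w_j$ and $w_j^\star$, and of $\ell_{y^\nu}$ between $H_\nu+u_\nu$ and $H^\star_\nu$. Strong convexity gives the first limit. Strict convexity and tightness of the $H^\star_\nu$ give the second. Lemma~\ref{lem:scores}, applied to $w-w^\star$, then gives the third. The fourth follows because the minima are close and, by the first limit, so are the penalties.
\end{proof}

If $\E\Delta=\infty$, the norm of a column of $A$ diverges. The next estimate shows that the rows responsible for this can be compensated by a small change of the weights. For $a\in\R^n$ define the seminorm
\[
\|a\|_*=\inf_\beta\big(L\|\beta\|+\|a-A\beta\|\big)\le\|a\| .
\]
By \eqref{eq:kkt}, $a\cdot f=\beta\cdot(r'(w)-h)+(a-A\beta)\cdot f$. Together with \eqref{eq:mono} this gives
\begin{equation}\label{eq:star}
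\begin{gathered}
|a\cdot\df f|\le\|a\|_*\big(\|\df\Phi\|+\|\df h\|\big),\\
\|\df\Phi\|\le\kappa\|\df u\|_*\quad\text{and}\quad\delta d\,\df b^2\le\kappa\|\df u\|_*^2\quad\text{if only $u$ changes.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:stiff}
Let $a^K_\nu=\sqrt{\Delta_\nu/d}\;z_\nu\one_{\Delta_\nu>K}$, with fresh standard Gaussians $z_\nu$. Then $\|a^K\|_*\to0$ in probability as $d\to\infty$ and then $K\to\infty$.
\end{lemma}
\begin{proof}
Fix $K_0$ such that $B=\{\nu:\Delta_\nu>K_0\}$ has at most $d/4$ elements with high probability. Given $(\Delta_\nu)$, the columns of $A^\circ$ restricted to $B^c$ are i.i.d., with uniformly tight norms. Fix $M$ such that the set $J$ of columns for which this norm is at most $M$ has at least $d/2$ elements with high probability. We work on these two events.

Let $U=\mathrm{diag}(\sqrt{d/\Delta_\nu})A_{B,J}$. Given everything except the Gaussians in the rows of $B$, it is a standard Gaussian matrix plus a fixed matrix. For $K\ge K_0$ put
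\[
\beta=U^\top(UU^\top)^{-1}(z_\nu\one_{\Delta_\nu>K})_{\nu\in B},
\]
extended by zero outside $J$. Then $A\beta=a^K$ on $B$.

The entry $(UU^\top)^{-1}_{\nu\nu}$ is the inverse squared distance from row $\nu$ of $U$ to the span of the other rows. This squared distance is a noncentral $\chi^2$ variable with $|J|-|B|+1$ degrees of freedom, and it stochastically dominates the central one. The conditional expectation of $\|\beta\|^2$ is therefore at most
\[
\frac{\#\{\nu:\Delta_\nu>K\}}{|J|-|B|-1},
\]
which tends to zero in the stated limit.

It remains to bound $\|a^K-A\beta\|=\|A_{B^c,J}\,\beta\|$. The centroids contribute $O_P(1)\|\beta\|$. Changing the signs of columns of $A^\circ_{B^c,\cdot}$ preserves the joint law of the data and changes neither $J$ nor $\beta$. Averaged over these signs, $\|A^\circ_{B^c,J}\,\beta\|^2$ is at most $M^2\|\beta\|^2$.
\end{proof}

\subsection{Cavity approach}

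In this subsection $\delta>0$ is fixed. The messages of the finite problem are
\[
\phi_j(t)=\Phi_j(p+te_j),\qquad\psi_\nu(t)=\Phi_\nu(p+te_\nu),
\]
where $j$ is a weight index and $\nu$ is a sample index. They belong to $\mathcal M$ by \eqref{eq:mono}.

The perturbation is used through the following fact. For a fixed vector $c$ and a Borel set $\mathcal B$, Cauchy--Schwarz gives $\Pp(p+c\in\mathcal B)\le e^{\|c\|^2/(2\delta^2)}\Pp(p\in\mathcal B)^{1/2}$. Hence, if a random function $\Psi_d$ and a random vector $c$ are jointly independent of $p$, then
\begin{equation}\label{eq:shift}
\Psi_d(p)=o_P(1)\ \text{ and }\ \|c\|=O_P(1)\qquad\Longrightarrow\qquad\Psi_d(p+c)=o_P(1).
\end{equation}

\begin{lemma}\label{lem:add}
Let $\Phi$ be the solution map for $A$, or for $A$ with a row or a column removed. Let $I$ be its set of weight indices or its set of sample indices. Let $\omega_i\ge0$ satisfy $\max_i\omega_i=O_P(1)$ and be, jointly with the map $\Phi$, independent of $p$. With fresh variables $z_i,\eta_i^{(0)},\eta_i^{(1)}$, define vectors supported on $I$ by
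\[
c_i^0=\sqrt{\omega_i/d}\;z_i+\eta_i^{(0)},\qquad c=c^0+\eta^{(1)} .
\]
Put $V(p)=\frac1{\delta^2d}\sum_{i\in I}(\omega_i+\sigma^2)p_i\Phi_i(p)$. Then, for each $\tau\in\R$,
\[
c\cdot\Phi(p+\tau c)=c^0\cdot\Phi(p)+\tau V(p)+\sum_{i\in I}\eta_i^{(1)}\Phi_i(p+\tau\eta^{(1)}_ie_i)+o_P(1).
\]
Moreover, up to $o_P(1)$, $V(p)$ lies between $0$ and $\frac\kappa d\sum_{i\in I}(\omega_i+\sigma^2)$.
\end{lemma}
\begin{proof}
By tightness we may assume that the $\omega_i$ are bounded by a constant. Note that $\|c\|=O_P(1)$.

\emph{The dense part.} We use the second-order Stein formula \cite[Theorem~2.1]{BZ}: for a Lipschitz vector field $\Upsilon$ and a standard Gaussian vector $\mathsf g$,
\[
\E\big(\mathsf g\cdot\Upsilon(\mathsf g)-\operatorname{div}\Upsilon(\mathsf g)\big)^2=\E\|\Upsilon(\mathsf g)\|^2+\E\operatorname{tr}\big(D\Upsilon(\mathsf g)^2\big).
\]
Apply it to $\Upsilon_i(\mathsf g)=\one_{i\in I}(\omega_i+\sigma^2)\Phi_i(\delta\mathsf g)$. The right-hand side is $O(d)$, by \eqref{eq:bound} and $\|D\Phi\|_{\rm op}\le\kappa$. Dividing by $(\delta d)^2$, we get
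\[
V(p)=\frac1d\sum_{i\in I}(\omega_i+\sigma^2)\,\partial_i\Phi_i(p)+o_P(1).
\]
This proves the last assertion.

Now condition on everything except $c^0$. The mean of $c^0\cdot D\Phi(p)c$ is $\sum_i\Var(c^0_i)\,\partial_i\Phi_i(p)$. Its variance is at most $C\big(\sum_i\E(c_i^0)^4+(1+\|\eta^{(1)}\|^2)/d\big)=o_P(1)$. Hence $c^0\cdot D\Phi(p)c-V(p)=o_P(1)$.

By \eqref{eq:shift}, the same holds at $p+t\tau c$, where $t$ is independent and uniform on $[0,1]$. Also $V(p+t\tau c)-V(p)=O_P(d^{-1/2})$. The quantity $c^0\cdot D\Phi\,c$ is bounded by $\kappa\|c^0\|\|c\|$, so we may integrate over $t$:
\[
c^0\cdot\big(\Phi(p+\tau c)-\Phi(p)\big)=\tau\int_0^1c^0\cdot D\Phi(p+t\tau c)\,c\;\mathrm dt=\tau V(p)+o_P(1).
\]
The first equality holds almost surely by the theorems of Rademacher and Fubini, since $p$ has a density.

\emph{The jump part.} Put $R_i=\Phi_i(p+\tau c)-\Phi_i(p+\tau\eta_i^{(1)}e_i)$. We must show that $\sum_i\eta_i^{(1)}R_i=o_P(1)$. Comparing both terms with $\Phi_i(p)$ gives $\|R\|\le\kappa|\tau|(\|c\|+\|\eta^{(1)}\|)$. By Cauchy--Schwarz and \eqref{eq:split}, the terms with $|\eta_i^{(1)}|\le\varepsilon$ are therefore negligible as $d\to\infty$ and then $\varepsilon\to0$.

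Fix $\varepsilon$ with $\Pi(|a|=\varepsilon)=0$. The remaining coefficients are tight in number and in size. So it suffices to show, for each $\varepsilon'>0$, that the expected number of indices with $|\eta^{(1)}_i|>\varepsilon$ and $|R_i|>\varepsilon'$ tends to zero. This is clear if $\Pi(|a|>\varepsilon)=0$.

Otherwise let $i$ be uniform on $I$, and let $\eta^*$ have the law of $\eta$ conditioned on $|\eta|>\varepsilon$, both independent of everything else. Then $\eta^*=O_P(1)$, and the expected number is at most
\[
C\,\Pp\Big(\big|\Phi_i\big(p+\tau\eta^*e_i+\tau(c-\eta_i^{(1)}e_i)\big)-\Phi_i(p+\tau\eta^*e_i)\big|>\varepsilon'\Big).
\]
Here $\eta_i^{(1)}=0$ with high probability. Since $\|\Phi(p+\tau c)-\Phi(p)\|=O_P(1)$ and $i$ is uniform, $\Phi_i(p+\tau c)-\Phi_i(p)=o_P(1)$. Applying \eqref{eq:shift} with the shift $\tau\eta^*e_i$ finishes the proof.
\end{proof}

For the full problem, and for the \emph{reduced} problems in which the first row or the first column is removed, put
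\begin{gather*}
m_{d,\pm}=\frac1d\sum_j\theta_{j,\pm}w_j,\qquad Q_d=\frac{\|w\|^2}d,\qquad v_d=\frac{g\cdot w}{\delta d},\\
\hat m_{d,\pm}=\frac1d\sum_{\nu:\,y^\nu=\pm1}f_\nu,\qquad\hat Q_d=\frac1d\sum_\nu\Delta_\nu f_\nu^2,\qquad\hat v_d^K=\frac1{\delta d}\sum_\nu(\Delta_\nu\one_{\Delta_\nu\le K}+\sigma^2)\hat g_\nu f_\nu .
\end{gather*}

\paragraph{Removing a sample}
Let $a$ be the first row of $A$. Let $\Gamma(\tau)$ be the value of $a\cdot w+b$ in the reduced problem with fields $(h+\tau a,u)$ and $h_0=\tau$. By \eqref{eq:kkt}, the message of the first sample in the full problem satisfies exactly
\begin{equation}\label{eq:rowexact}
\psi_1(t)=-\ell_{y^1}'\big(\Gamma(\psi_1(t))-\delta\hat g_1-t\big).
\end{equation}
By \eqref{eq:mono}, $\Gamma$ is nondecreasing, with Lipschitz constant $O_P(1)$.

Write $a=c+a'$, where $c$ is as in Lemma~\ref{lem:add} with $\omega_j=\Delta_1$. By \eqref{eq:split} and \eqref{eq:bound}, $\|a'\|=o_P(1)$ and $a'\cdot w=m_{d,y^1}+o_P(1)$. So Lemma~\ref{lem:add} and \eqref{eq:mono} give
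\begin{equation}\label{eq:row}
\Gamma(\tau)=m_{d,y^1}+b+\sum_j\big(\sqrt{\Delta_1/d}\,z_j+\eta_j^{(0)}\big)w_j+\tau(\Delta_1+\sigma^2)v_d+\sum_j\eta_j^{(1)}\phi_j(\tau\eta_j^{(1)})+o_P(1).
\end{equation}
Here $z_j,\eta_j$ are the noises of the removed row, and the weights, bias, messages and parameters are those of the reduced problem. Both sides have tight Lipschitz constants, so the error is locally uniform in $\tau$. The last assertion of Lemma~\ref{lem:add}, with $\omega_j=1$, shows that $v_d\in[0,\kappa]$ up to $o_P(1)$.

\paragraph{Removing a feature}
Now let $a$ be the first column of $A$. Let $\hat\Gamma(\tau)$ be the value of $a\cdot f$ in the reduced problem with fields $(h,u-\tau a)$. The message of the first weight in the full problem satisfies exactly
\begin{equation}\label{eq:colexact}
r'(\phi_1(t))=t+\delta g_1+\hat\Gamma(\phi_1(t)).
\end{equation}
By \eqref{eq:mono} and \eqref{eq:star}, $\hat\Gamma$ is nonincreasing and $\kappa\|a\|_*^2$-Lipschitz, the seminorm being that of the reduced matrix.

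Write $a=c+a^K+a'$, where $c$ is as in Lemma~\ref{lem:add} with $\omega_\nu=\Delta_\nu\one_{\Delta_\nu\le K}$, $a^K$ is as in Lemma~\ref{lem:stiff}, and $\|a'\|=o_P(1)$. It follows that $\|a\|_*=O_P(1)$. Note that $\|a\|_*$ does not depend on $\delta$. By \eqref{eq:star}, replacing $a$ by $c$ in the definition of $\hat\Gamma(\tau)-\hat\Gamma(0)$ changes this difference by at most
\[
\kappa|\tau|\,\|a-c\|_*\big(2\|a\|_*+\|a-c\|_*\big).
\]
Lemmas~\ref{lem:stiff} and~\ref{lem:add} therefore give
\begin{equation}\label{eq:col}
\hat\Gamma(\tau)=\hat m_d\cdot\theta_1+\sum_\nu\big(\sqrt{\Delta_\nu/d}\,z_\nu+\eta_\nu^{(0)}\big)f_\nu-\tau\hat v_d^K+\sum_\nu\eta_\nu^{(1)}\psi_\nu(-\tau\eta^{(1)}_\nu)+\text{error},
\end{equation}
where the error tends to zero in probability as $d\to\infty$ and then $K\to\infty$.

Subtracting the cases $\tau=0$ and $\tau=1$ shows that, in the same limit, $\hat v_d^K$ is close to
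\[
\hat\Gamma(0)-\hat\Gamma(1)+\sum_\nu\eta_\nu^{(1)}\big(\psi_\nu(-\eta_\nu^{(1)})-\psi_\nu(0)\big).
\]
This variable does not depend on $K$, and its modulus is at most $\kappa\|a\|_*^2+\kappa\|\eta^{(1)}\|^2$. Choose $K_d\to\infty$, with $K_d\le d^{1/4}$, so slowly that $\hat v_d:=\hat v_d^{K_d}$ is within $o_P(1)$ of it. Then:
\begin{itemize}
\item equation \eqref{eq:col} holds with $\hat v_d$ in place of $\hat v_d^K$ and with an error $o_P(1)$, locally uniformly in $\tau$;
\item $\hat v_d-\hat v_d^K\to0$ in probability as $d\to\infty$ and then $K\to\infty$;
\item the limit laws of $\hat v_d$ are supported on $[0,\infty)$ and form a tight family as $\delta$ varies.
\end{itemize}

\paragraph{Stability of the order parameters}
Let $\pi_d$ be the empirical law of $(\theta_j,g_j,\phi_j)$, and $\hat\pi_d$ that of $(y^\nu,\Delta_\nu,\hat g_\nu,\psi_\nu)$. Let $\Lambda_d$ and $\hat\Lambda_d$ be the laws of $\eta^{(0)}\cdot w$ and $\eta^{(0)}\cdot f$, for a fresh vector $\eta^{(0)}$ and with $(w,f)$ held fixed. The \emph{state} of a problem is
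\[
\mathsf s_d=(\pi_d,\hat\pi_d,\Lambda_d,\hat\Lambda_d,b,m_d,\hat m_d,Q_d,\hat Q_d,v_d,\hat v_d).
\]
Laws are compared in the Prokhorov distance.

\begin{lemma}\label{lem:stable}
The states of the full problem and of the two reduced problems are at distance $o_P(1)$ from each other. They are tight, and their limit laws form a tight family as $\delta$ varies in $(0,1]$.
\end{lemma}
\begin{proof}
\emph{Tightness.} In view of \eqref{eq:bound}, Lemma~\ref{lem:remove} and the bounds on $v_d$ and $\hat v_d$, only $\hat Q_d$ needs an argument. By exchangeability and \eqref{eq:bound}, $\E w_1^2+\E f_1^2\le C$ in the full problem. Equation \eqref{eq:colexact} gives
\[
|\hat\Gamma(0)|\le|r'(w_1)|+|g_1|+\kappa\|a\|_*^2|w_1| ,
\]
so $\hat\Gamma(0)=a\cdot f$ is tight, uniformly in $\delta$. Given everything except the Gaussians of the removed column, $a\cdot f$ is Gaussian, and its variance is the reduced $\hat Q_d$. So $\Pp(|\hat\Gamma(0)|\le M)\le\E\min(1,M/\hat Q_d^{1/2})$ for every $M$. This proves that the reduced $\hat Q_d$ is tight, uniformly in $\delta$.

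\emph{Scalars.} On the common coordinates, the full solution is the reduced solution with shifted fields. For a removed row, $h$ is shifted by $f_1a$ and $h_0$ by $f_1$. For a removed column, $u$ is shifted by $-w_1a$. By \eqref{eq:mono} and \eqref{eq:star}, the differences satisfy $\|\df\Phi\|+\|\df h\|=O_P(1)$ and $\df b=o_P(1)$. By Cauchy--Schwarz this settles $\Lambda_d$, $\hat\Lambda_d$ and all the scalars except $\hat Q_d$.

For $\hat Q_d$, a removed row contributes $o_P(1)$, so it suffices to show that $\frac1d\sum_\nu\Delta_\nu\df{f_\nu}^2=o_P(1)$. The rows with $\Delta_\nu\le K$ contribute $O_P(K/d)$. The contribution of the other rows is the conditional variance of the centred Gaussian $a^K\cdot\df f$, where $a^K$ is built from fresh Gaussians. By \eqref{eq:star} and Lemma~\ref{lem:stiff}, this Gaussian tends to zero in probability as $d\to\infty$ and then $K\to\infty$. Hence so does its conditional variance.

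\emph{Messages.} For a uniformly chosen common index $i$, the full and reduced values of $\Phi_i(p)$ differ by $o_P(1)$. By \eqref{eq:shift}, so do the values of $\Phi_i(p+te_i)$, for each $t$. As messages are $\kappa$-Lipschitz, this settles $\pi_d$ and $\hat\pi_d$.
\end{proof}

\subsection{Passing to the limit}

Put $e_d=\frac1d\sum_\nu\ell_{y^\nu}(H_\nu)$, which is bounded with high probability by \eqref{eq:bound}.

\begin{proposition}\label{prop:limit}
Fix $\delta>0$, and let $(\mathsf s_d,e_d)$ converge in law to $(\mathsf s,e)$ along a subsequence, where $\mathsf s=(\pi,\hat\pi,\Lambda,\hat\Lambda,b,m,\hat m,Q,\hat Q,v,\hat v)$. Almost surely there is a $\delta$-relaxed solution with these values of $b,m,\hat m,Q,v,\hat v$ such that
\[
\pi=\Law(\theta,g,\phi),\qquad\hat\pi=\Law(y,\Delta,\hat g,\psi).
\]
It satisfies \eqref{eq:energy}, together with $Q+\E F^2+\E X^2\le C$ and $\hat q+\E\hat X^2\le\hat Q+C$.
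\end{proposition}
\begin{proof}
\emph{The recursion.} Let $\pi^+$ and $\hat\pi^+$ be the laws of $(\theta,g,\phi)$ and $(y,\Delta,\hat g,\psi)$ produced from $\mathsf s$ by \eqref{eq:C} and \eqref{eq:R}, with two modifications. First, $t$ is shifted by $\delta g$ and $\delta\hat g$ respectively. Second, $\sqrt{\hat q}\,\xi$ and $\sqrt{qs}\,\zeta$ are replaced by variables with laws $\mathcal N(0,\hat Q)*\hat\Lambda$ and, given $\Delta$, $\mathcal N(0,Q\Delta)*\Lambda$.

For bounded Lipschitz functions $\Xi$ and $\varphi$, exchangeability gives
\[
\E\Big[\Xi(\mathsf s_d)\int\varphi\,\mathrm d\pi_d\Big]=\E\big[\Xi(\mathsf s_d)\,\varphi(\theta_1,g_1,\phi_1)\big].
\]
By Lemma~\ref{lem:stable}, on the right we may replace $\mathsf s_d$ by the state with the first column removed. Given that reduced problem, $\theta_1$, $g_1$ and the two sums in \eqref{eq:col} are independent. The first sum has law $\mathcal N(0,\hat Q_d)*\hat\Lambda_d$, and Lemma~\ref{lem:levy} applies to the second.

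Use Skorokhod's representation for the reduced states, and the continuous dependence of the solution of \eqref{eq:colexact} on $\hat\Gamma$. We obtain $\E[\Xi(\mathsf s)\int\varphi\,\mathrm d\pi]=\E[\Xi(\mathsf s)\int\varphi\,\mathrm d\pi^+]$. Both $\pi$ and $\pi^+$ are functions of $\mathsf s$, so $\pi=\pi^+$ almost surely. In the same way, \eqref{eq:rowexact} and \eqref{eq:row} give $\hat\pi=\hat\pi^+$.

From now on we take a representation in which the full states, $e_d$, and the empirical second moments of $\theta,g,\hat g$ converge almost surely. We argue for a fixed realisation, and expectations refer to the recursion.

\emph{The fields.} Define $q=\E W^2$ and $\hat q=\alpha\E[sF^2]$. By Fatou's lemma, $q\le Q\le C$, $\E F^2\le C$ and $\alpha\E[\Delta F^2]\le\hat Q$.

Choose $M_d\to\infty$ so slowly that $M_d\varepsilon_d\to0$ and $\frac1d\sum_jw_j^2\one_{|w_j|\le M_d}\to q$. By Lindeberg's theorem, the part of $\eta^{(0)}\cdot w$ with $|w_j|\le M_d$ converges in law to $\mathcal N(0,\sigma^2q)$. The rest is independent of it, symmetric, and has variance at most $C$. So $\Lambda=\mathcal N(0,\sigma^2q)*\Law(X)$, with $X$ symmetric and $\E X^2\le C$.

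The same argument for $f$ shows that $\mathcal N(0,\hat Q)*\hat\Lambda=\mathcal N(0,\hat q)*\Law(\hat X)$, with $\hat X$ symmetric and $\hat q+\E\hat X^2\le\hat Q+C$. Thus the recursions have the form required of a $\delta$-relaxed solution.

\emph{The scalars.} The bound \eqref{eq:bound} makes empirical averages that are linear in $w$ or $f$ uniformly integrable. This gives the equations for $m$ and $\hat m$, and \eqref{eq:kkt} gives $\alpha\E F=\delta b$. With $s^K=\Delta\one_{\Delta\le K}+\sigma^2$, we also get
\[
\delta v=\E[gW],\qquad\delta\hat v=\lim_K\alpha\,\E[s^K\hat gF],
\]
along a suitable sequence of values $K\to\infty$ that are not atoms of $\Delta$.

Now $W$ depends on $(g,\xi)$ only through $\delta g+\sqrt{\hat q}\,\xi$, which is independent of $\sqrt{\hat q}\,g-\delta\xi$. Hence $\E[\xi W]=\sqrt{\hat q}\,\E[gW]/\delta=\sqrt{\hat q}\,v$.

Given $\Delta$, $F$ depends on $(\hat g,\zeta)$ only through $\sqrt{qs}\,\zeta-\delta\hat g$. Hence $\sqrt{qs}\,\E[\hat gF\mid\Delta]=-\delta\,\E[\zeta F\mid\Delta]$. Multiply by $s^K/\sqrt s$ on $\{s>0\}$, average, and let $K\to\infty$. Since $\sqrt sF\in L^2$, dominated convergence gives $\sqrt q\,\hat v=-\alpha\E[\sqrt s\,\zeta F]$.

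\emph{The energy.} Multiplying the first equation in \eqref{eq:kkt} by $w$ gives, with high probability,
\[
\sum_jw_jr'(w_j)+\sum_\nu H_\nu\ell_{y^\nu}'(H_\nu)=\Phi\cdot p-\delta d\,b^2\le C\delta d .
\]
The score $H=(\ell_y')^{-1}(-F)$ is a continuous function of $F$ on the range of $-\ell'_y$, which is open and contains the limiting $F$. So the empirical law of $(y^\nu,\Delta_\nu,H_\nu)$ converges to $\Law(y,\Delta,H)$. Divide the display by $d$ and separate the terms $\frac\lambda2Q_d$ and $e_d$. The remaining summands are bounded below, and Fatou's lemma gives \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Start from any sequence of dimensions. By Lemma~\ref{lem:stable} and a diagonal argument, pass to a subsequence along which $(\mathsf s_d,e_d)$ converges in law to some $(\mathsf s^\delta,e^\delta)$ for every $\delta\in\{1,\frac12,\frac13,\dots\}$. These limits form a tight family. So they converge in law along some sequence $\delta\to0$, and by Skorokhod's theorem we may assume that they converge almost surely.

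Fix a realisation, and take the $\delta$-relaxed solutions given by Proposition~\ref{prop:limit}. By the bounds stated there, $q$, $\hat q$, $\Law(X)$ and $\Law(\hat X)$ converge along a further subsequence. By Lemma~\ref{lem:levy}, the joint laws of the scalar inputs and the outputs of the two recursions converge to those generated by the limiting data with $\delta=0$. The equations in \eqref{eq:fix} that are linear in $W$ or $F$ pass to the limit, because $W$, $F$ and $\sqrt sF$ are bounded in $L^2$. The inequalities for $q$ and $\hat q$, and \eqref{eq:energy}, pass to the limit by Fatou's lemma.

The limit is therefore a $0$-relaxed solution that satisfies \eqref{eq:energy} with $\delta=0$. By Proposition~\ref{prop:defect} it is a solution, which proves existence, and it has $Q=\E W^2$ and $e=\alpha\E\ell_y(H)$. By Proposition~\ref{prop:unique}, the collection
\[
\big(b,\ Q,\ e,\ \Law(\theta,W),\ \Law(y,\Delta,H)\big)
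\]
depends neither on the realisation nor on the subsequences.

The empirical version of this collection for the perturbed problem thus converges to a deterministic limit, as $d\to\infty$ and then $\delta\to0$ along the chosen sequences. By Lemma~\ref{lem:remove}, the empirical version for $(w^\star,b^\star)$ converges in probability to the same limit. As the initial sequence was arbitrary, the convergence holds along the full sequence. Finally, weak convergence together with convergence of second moments gives convergence in quadratic Wasserstein distance.
\end{proof}

\subsection{Training and test errors}

\begin{proof}[Proof of Theorem~\ref{th:errors}]
The convergence of the training loss is the statement about $e$ proved above. Given the centroids and the training set, the score of a fresh sample is, by \eqref{eq:split},
\[
\frac1d\sum_j\theta_{j,y}w_j^\star+b^\star+\sqrt{\Delta/d}\;z\cdot w^\star+\eta^{(0)}\cdot w^\star+\eta^{(1)}\cdot w^\star+o_P(1).
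\]
Wasserstein convergence makes the $(w_j^\star)^2$ uniformly integrable, so Lindeberg's theorem applies to $\eta^{(0)}\cdot w^\star$. Lemma~\ref{lem:levy}, with the constant messages $w^\star_j$, applies to $\eta^{(1)}\cdot w^\star$. The limit is \eqref{eq:Omega}.

For the errors, it remains to show that $H$ and $\Omega$ have no atom at zero. We first show that $q>0$. If $W=0$, then \eqref{eq:C} says that the sum of the independent variables $\hat m\cdot\theta$, $\sqrt{\hat q}\,\xi$ and $\sum_k\hat a_k\psi_k(0)$ is constant, so each of them is constant. If $s>0$ almost surely, or if $\Pi\neq0$, this forces $F=0$. Then \eqref{eq:R} gives $H=b$ and $\ell'_\pm(b)=0$, which is excluded.

Put $F_0=-\ell_y'(0)$. The event $H=0$ implies $m_y+b+\sqrt{qs}\,\zeta+vsF_0+S_\pi(F_0)=0$. Given $(y,\Delta)$, both this variable and $\Omega$ contain an independent summand with no atoms. If $s>0$, it is the Gaussian term. If $\Pi$ has infinite mass, it is the Poisson sum. Indeed $\phi(aF_0)\neq0$ for small $a$ whenever $\phi(0)\ne0$, so the sum is infinitely divisible with infinite L\'evy measure, and such a law has no atoms \cite[Theorem~27.4]{Sato}.
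\end{proof}

\subsection{Ridge regularisation and non-smooth risks}\label{app:ridge}

For the quadratic loss and the ridge penalty, $\Phi$ is affine. Affine messages form a closed subset of $\mathcal M$, so the solution constructed above has affine messages. Substituting them in \eqref{eq:C} and \eqref{eq:R} gives \eqref{eq:ridge}.

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If $\Pi=0$, the equations are those of the model with $\eta=0$ and variance $\Delta+\sigma^2$.

In general, \eqref{eq:ridge} gives $W=(\hat m_+-\hat m_-)\chi\theta_++N$. Here $(\chi,N)$ is independent of $\theta$, and $N$ is square integrable and symmetric given $\chi$. Therefore
\[
\Var(W\mid\theta)=(\hat m_+-\hat m_-)^2\,\Var(\chi)\,\theta_+^2+\E N^2 .
\]
For every model with $\eta=0$, $\chi$ is constant and this conditional variance does not depend on $\theta$.

If $\Pi\ne0$, the sum $\sum_k\hat a_k^2\hat\chi_k$ is not constant, because $\hat\chi>0$. So $\Var(\chi)>0$, and it remains to show that $\hat m_+\neq\hat m_-$. Since $\hat m_++\hat m_-=\alpha\E F=0$, equality would give $\hat m_\pm=0$, and hence $m_\pm=0$. On the other hand, \eqref{eq:ridge} and the symmetry of $\zeta$ and of the $a_k$ give
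\[
\hat m_\pm=\alpha\rho_\pm(\pm1-m_\pm-b)\,\E[\hat\chi\mid y=\pm1].
\]
We would get both $b=1$ and $b=-1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonsmooth}]
If two triples $(\ell_\pm,r)$ are uniformly within $\varepsilon$, their risks are uniformly within $\varepsilon(n+d)$. By strong convexity, the corresponding weight vectors $w^\star,\tilde w^\star$ satisfy $\frac\lambda2\|w^\star-\tilde w^\star\|^2\le2\varepsilon(n+d)$. With Theorem~\ref{th:main}, this shows that the approximating laws form a Cauchy sequence and that the empirical law converges to their limit. The hinge loss is the uniform limit of $\varepsilon\log(1+e^{(1-yu)/\varepsilon})$, and $|w|$ is the uniform limit of $\sqrt{w^2+\varepsilon^2}$, so both examples are covered.
\end{proof}

\end{document}
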